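# Tensor Completion with Smoothness below the Nyquist Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Many data tensors are both low-rank and smooth. Imaizumi and Hayashi (2017) analyzed such tensors under a restricted strong convexity (RSC) assumption on the observed positions, and suggested that smoothness may supply the incoherence needed for completion. We determine to what extent it does. For $K$-variate trigonometric polynomials of degree $M$ and Tucker rank $r$, the smallest noise amplification attainable from $n$ point values is $\exp(\Theta(R))$, where

$$R=(rM^K/n)^{1/(K-1)}+r\,(M^K/n)^{1/K}.$$

This law holds from a constant multiple of the degrees of freedom up to a constant fraction of $M^K$. It assumes no incoherence, genericity or singular value gap. For fixed rank, an explicit sampling pattern and a deterministic polynomial-time algorithm attain it, whereas the convex Schatten-norm estimator fails for every pattern. We also treat random sampling and find the optimal interpolation rates for analytic and Gevrey functions of low rank.

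## 1. Introduction

Videos, spectra and brain scans are tensors whose entries are values of a function on a grid. Two properties make it possible to predict their missing entries. The first is *low rank*: a few latent factors explain the data. The second is *smoothness*: each factor is a combination of slowly varying basis functions.

Neither property alone permits recovery from few entries. A smooth $K$-way tensor with $M$ basis functions per mode has $M^K$ free coefficients, so it needs that many observations. This is the finite form of the Nyquist rate (Landau, 1967). A rank-one tensor may have a single nonzero entry, so it cannot be recovered with certainty unless every entry is observed. The theory of completion removes such examples by assuming *incoherence*.

Imaizumi and Hayashi (2017) combined the two properties in their smoothed Tucker decomposition (STD). Their error bounds assume RSC, which says that the observed entries control the whole tensor. They did not determine which incomplete patterns have this property. They closed by proposing to connect smoothness with incoherence and thereby obtain the sample complexity of completion.

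The difficulty is that smooth low-rank tensors can be highly coherent: a product of narrow bumps is an example. The question is whether smoothness nevertheless allows *every* low-rank tensor to be recovered below the Nyquist rate, and at what cost.

**Contributions.** We answer this question for the Fourier basis. Recovery is possible down to the order of the degrees of freedom, and we identify its cost in stability.

- **Optimal stability.** The best possible condition number is $\exp(\Theta(R))$, with constants depending only on $K$ (Theorem 2). At any fixed fraction of the Nyquist rate and fixed rank, it is bounded independently of the tensor size.
- **Efficient recovery.** For fixed rank, an explicit pattern and a polynomial-time algorithm attain this law, down to $O(M)$ entries (Theorem 4).
- **Random completion.** On a grid of side $I$, $O(rI+r^K)$ random entries determine all smooth rank-$r$ tensors at once. For fixed rank, any fixed fraction of the entries suffices in polynomial time (Theorems 5 and 6).
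- **Interpolation.** Analytic functions of fixed rank have optimal uniform error $\exp(-\Theta(n))$. Linear methods cannot beat $\exp(-O(n^{1/K}))$ (Theorem 7).

We also show that, well below the Nyquist rate, STD returns nearly zero on some rank-one input, whatever the pattern and tuning parameters (Proposition 8).

**Related Works.** Standard completion results assume incoherence or bounded factors (Candès & Recht, 2009; Barak & Moitra, 2016; Xia & Yuan, 2019). Kelner et al. (2023) drop incoherence for matrices and recover most rows and columns. Kanatsoulis et al. (2020) treat regular patterns under genericity or Kruskal conditions. The functional Tucker bounds of Steidle et al. (2026) depend on the conditioning of the core. Trunschke (2021) shows that the usual restricted isometry estimates for low-rank function classes are no better than those for the ambient space. Our results quantify the stability that remains below that sample size.

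Other work uses algebraic or analytic structure. Descary and Panaretos (2019) identify analytic low-rank covariances from a diagonal band, and Alberti et al. (2026) study finitely many random analytic measurements.

Closest to our algorithm, Forbes and Shpilka (2012) recover low-rank polynomials exactly from their restrictions to lines $x=g^by$, leaving noise untreated. Our pattern is a periodic version of such measurements. The decoder and its quantitative analysis are new. The robust hitting sets of Forbes and Shpilka (2018) are a precursor of our existence bound at the smallest sample size. Our lower bound is in the spirit of Platte et al. (2011), who treat equispaced points in one variable. For rank-one functions of finite smoothness, see Bachmayr et al. (2014).

To our knowledge, no matching bounds relating sample size to stability were known for smooth low-rank tensors.

## 2. Preliminaries

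Fix $K\ge2$. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $|t|$ be the distance from $t\in\mathbb T$ to $0$. Scalars are complex, so the upper bounds include real data. For an algebraic polynomial, $\|F\|$ is the Euclidean norm of its coefficients. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $K$ and, where it appears, on $\varepsilon\in(0,1)$.

### 2.1. Smooth Tensors of Low Tucker Rank

A function has *Tucker rank at most $r$* if it lies in $U_1\otimes\cdots\otimes U_K$, where each $U_k$ is a space of univariate functions of dimension at most $r$. Applying a linear map in each variable does not increase this rank. Examples are restriction to a product set and multiplication by a product of univariate functions.

Let $\Theta(M,r)$ be the set of functions

$$f(x)=\sum_{m\in\{-M,\dots,M\}^K}W_m\,e^{2\pi i\,m\cdot x}\tag{1}$$

of Tucker rank at most $r$. For $I>2M$, we identify $f$ with the tensor $X=(f(j/I))_{j\in\mathbb Z_I^K}$. Then $\|f\|_2=\|W\|_F=I^{-K/2}\|X\|_F$. This is the STD model with the Fourier basis.

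### 2.2. Application Problems for Tensors

A *design* $S$ is a list of points $x_1,\dots,x_n\in\mathbb T^K$. We observe

$$y_i=f(x_i)+\xi_i,$$

where the noise $\xi$ is arbitrary. Write $\|f\|_S^2=n^{-1}\sum_i|f(x_i)|^2$, and define $\|\xi\|_S$ in the same way. When $S$ lies in the grid, $\mathfrak X(X)$ denotes the vector of observed entries. *Completion* asks for $X$, and *interpolation* asks for $f$ on all of $\mathbb T^K$.

Define the condition numbers

$$\kappa(S;M,r)=\sup_{0\ne f\in\Theta(M,r)}\frac{\|f\|_2}{\|f\|_S},\qquad \kappa_n(M,r)=\inf_{|S|\le n}\kappa(S;M,r).$$

Up to normalization, $\kappa^{-2}$ is the best RSC constant on $\Theta(M,r)$.

An estimator has *amplification* $A$ if $\|\hat f-f\|_2\le A\|\xi\|_S$ for all $f\in\Theta(M,r)$ and all $\xi$. Such an estimator returns zero on zero data. Taking $\xi=-f|_S$ therefore gives $A\ge\kappa(S;M,r)$. Conversely, least squares over $\Theta(M,r)$ has $A\le2\kappa(S;M,2r)$ by the triangle inequality.

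## 3. DBD: Diagonal Band Decoding

### 3.1. Periodic Sampling

Let $L$ divide $I$, and put $\omega=e^{2\pi i/L}$. A set $S_0\subset\mathbb Z_L^K$ defines the *periodic design*

$$S=\{j/I:\ j\in\mathbb Z_I^K,\ j\bmod L\in S_0\}.$$

Write $\omega^j=(\omega^{j_1},\dots,\omega^{j_K})$, and let $\|F\|_{S_0}^2$ be the mean of $|F(\omega^j)|^2$ over $S_0$. The classical aliasing decomposition (Papoulis, 1977) respects Tucker rank.

**Lemma 1.** *Let $f\in\Theta(M,r)$ and $D=\lfloor2ML/I\rfloor$. The coefficients of $f$ split among $(I/L)^K$ polynomials $F_\nu$, each of degree at most $D$ in every variable and of Tucker rank at most $r$. Discrete Fourier transforms turn the observations on $S$ into observations of each $F_\nu(\omega^j)$, $j\in S_0$, with noise $\xi_\nu$. Moreover,*

$$\|f\|_2^2=\sum_\nu\|F_\nu\|^2,\qquad\|f\|_S^2=\sum_\nu\|F_\nu\|_{S_0}^2,\qquad\|\xi\|_S^2=\sum_\nu\|\xi_\nu\|_{S_0}^2.$$

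It therefore suffices to solve problems whose size depends only on the period $L$.

### 3.2. Sampling Pattern

Assume $I>2KM$ and $L\ge4r+1$. Then $KD<L$. With $\mathcal B=\{-2r,\dots,2r\}$, take

$$S_0=\{j\in\mathbb Z_L^K:\ j_k-j_K\in\mathcal B\pmod L\ \text{ for all }k<K\}.\tag{2}$$

This is a thickened diagonal, repeated periodically. The design has $n=I^K((4r+1)/L)^{K-1}$ points.

### 3.3. Algorithm

**Two variables.** Let $G(x,y)$ have a coefficient matrix of rank at most $r$, with known degree bounds whose sum is less than $L$. Its *traces* are $g_b(z)=G(\omega^bz,z)$ for $b\in\mathcal B$. The input consists of approximations $\hat g_b$ of degree less than $L$.

Given a rank bound $\bar r\le2r$, form a list of candidates. Start with the zero polynomial. Then perform the following steps for each $s\in\{1,\dots,\bar r\}$ and each radius $\rho$ in

$$\mathcal R(\bar r)=\{e^{-\ell/(8\bar rL)}:\ \ell=0,\dots,8\bar r^2L-1\}.$$

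1. Put $x_i=\rho\omega^i$ and $\hat A_{ij}=\hat g_{i-j}(x_j)$ for $|i-j|\le2r$.
2. Form the matrix $\hat B_i=(\hat A_{i+l,i+l'})_{0\le l,l'<s}$ and the row $\hat b_i=(\hat A_{i+s,i+l'})_{0\le l'<s}$. Both are $L$-periodic in $i$. If some $\hat B_i$ is singular, skip this pair $(s,\rho)$. Otherwise set $\hat c_i=\hat b_i\hat B_i^{-1}$.
3. For each $0\le j<L$, set $\tilde A_{ij}=\hat A_{ij}$ for $j\le i<j+s$. Continue the column by
$$\tilde A_{i+s,j}=\hat c_i\,(\tilde A_{ij},\dots,\tilde A_{i+s-1,j})^T,\qquad j\le i<j+L-s.\tag{3}$$
4. Add to the list the polynomial of degree less than $L$ in each variable that takes the values $\tilde A_{ij}$ at $(x_i,x_j)$.

The routine uses $\bar r=r$. From each candidate it deletes the coefficients outside the degree bounds, then truncates the singular value decomposition (SVD) to rank $r$. It returns the candidate whose traces are closest to the input in Euclidean norm.

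**$K$ variables.** For $F=F_\nu$, $0\le k<K$ and $b=(b_{k+1},\dots,b_{K-1})\in\mathcal B^{K-1-k}$, define

$$F_b^{(k)}(z_1,\dots,z_k,y)=F(z_1,\dots,z_k,\omega^{b_{k+1}}y,\dots,\omega^{b_{K-1}}y,y).$$

Each $F_b^{(0)}$ has degree less than $L$ and is observed at all $L$-th roots of unity. Estimate it by interpolation.

For $k=1,\dots,K-1$, fix $b$ and a monomial in $z_1,\dots,z_{k-1}$. Its coefficient in $F_b^{(k)}$ is a polynomial $G(z_k,y)$. The traces of $G$ are the corresponding coefficients of $F^{(k-1)}_{(b_k,b)}$, $b_k\in\mathcal B$. Estimate $G$ by the two-variable routine.

The last round estimates $F^{(K-1)}=F$. Reassembling the coefficients indexed by $\{-M,\dots,M\}^K$ gives $\hat f$.

### 3.4. Practical Issues

DBD needs neither the noise level nor any singular value of the signal. Its only free parameter is $L$, which trades observations for stability. We count exact arithmetic operations and treat the SVD as a polynomial-time primitive.

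The choice of basis matters. For a localized basis such as B-splines, order $M^K$ rank-one functions have disjoint supports. Order $M^K$ observations are then necessary even without noise.

## 4. Theoretical Analysis

Complete proofs appear in the supplementary material below.

### 4.1. The Optimal Condition Number

**Theorem 2.** *Suppose that $C(rM+r^K)\le n\le cM^K$. Put $\delta=n/M^K$ and*

$$R=(r/\delta)^{1/(K-1)}+r\,\delta^{-1/K}.$$

*Then*

$$e^{cR}\le\kappa_n(M,r)\le e^{CR}.$$

The exponent has a geometric meaning. A cube of side $t/M$ contains $\delta t^K$ observations on average, while the model has about $rt+r^K$ degrees of freedom there. Up to constants, $R$ is the value of $t$ at which these counts meet.

The lower limit on $n$ is necessary up to a constant. For $r\le2M+1$, the model contains linear spaces of dimensions $r(2M+1)$ and $r^K$.

The lower bound on amplification also covers deterministic adaptive methods, such as cross approximation. Apply it to the points queried when every answer is zero.

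The upper bound comes from the following statement about a prescribed grid.

**Proposition 3.** *Let $2M\le(1-\varepsilon)I$, let $L$ divide $I$, and let $J_1,\dots,J_K\subset\mathbb Z_L$ each have size at most $\varepsilon L/2$. There is a set $S_0\subset\prod_k(\mathbb Z_L\setminus J_k)$ of at most $C(rL+r^K)$ points whose periodic design satisfies*

$$\kappa(S;M,r)\le4^{KL}.$$

Thus it suffices that any fixed fraction of the highest frequencies is absent. With $L=I$, any $\varepsilon I/2$ prescribed slices in each mode may be entirely missing.

### 4.2. Error Bound for DBD

**Theorem 4.** *Let $I>2KM$, let $L\ge4r+1$ divide $I$, and use the design (2). DBD runs in time polynomial in $I$. For every $f\in\Theta(M,r)$ and every noise vector,*

$$\|\hat f-f\|_2\le e^{Cr^2L}\,\|\xi\|_S.$$

When $I\asymp M$, we have $L\asymp r\delta^{-1/(K-1)}$. For fixed $r$, the exponent therefore matches Theorem 2. Taking $L=I$ gives exact noiseless recovery from $(4r+1)^{K-1}I$ entries.

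### 4.3. Applications

#### 4.3.1. Tensor Completion

**Theorem 5.** *Let $2M\le(1-\varepsilon)I$ and $C(rI+r^K)\le n\le I^K$, and put $p=n/I^K$. Let $S$ be the set of grid points obtained in $n$ independent uniform draws. With probability at least $1-1/I$, every $X\in\Theta(M,r)$ satisfies*

$$\|X\|_F\le e^{CR'}\|\mathfrak X(X)\|,\qquad R'=(r/p)^{1/(K-1)}+r\,p^{-1/K}+\Big(\frac{\log I}{p}\Big)^{1/K}.$$

The last term is dominated by the first when $p\le(\log I)^{1-K}$. For $I\asymp M$, random sampling then attains the optimal exponent.

Smoothness also turns any such RSC inequality into an algorithm.

**Theorem 6.** *Let $2M\le(1-\varepsilon)I$, and let $S$ be any subset of the grid. Suppose that, for a known $\kappa\ge2$,*

$$\|Z\|_F\le\kappa\|\mathfrak X(Z)\|\quad\text{for all }Z\in\Theta(M+\lfloor\varepsilon I/4\rfloor,\,4r).$$

*There is a deterministic algorithm whose iterates satisfy*

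$$\|X_T-X\|_F\le C\kappa\|\xi\|+2^{-T}\|X\|_F$$

*for all $X\in\Theta(M,r)$ and all $\xi$. Each iteration takes $\exp(C_r\log^2\kappa)\operatorname{poly}(I)$ operations, where $C_r$ also depends on $r$.*

For fixed $p$ and $r$, apply Theorem 5 with $\varepsilon/2$ and $4r$. It gives $\log^2\kappa=O((\log I)^{2/K})$. Hence any fixed fraction of random entries suffices for polynomial-time completion, without incoherence.

#### 4.3.2. Tensor Interpolation

For $\alpha\ge1$, let $\mathcal G_\alpha(r)$ consist of the functions of Tucker rank at most $r$ whose Fourier coefficients satisfy

$$\|f\|_{(\alpha)}:=\sum_{m\in\mathbb Z^K}|W_m|\exp(\|m\|_\infty^{1/\alpha})\le1.$$

These functions are analytic for $\alpha=1$ and Gevrey smooth for $\alpha>1$. Let $E_n$ be the smallest worst-case error in $\|\cdot\|_\infty$ among deterministic methods using $n$ exact point values, possibly chosen adaptively.

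**Theorem 7.** *Put $\beta=1/(K(\alpha-1)+1)$. For large $n$, with constants depending on $K,\alpha,r$,*

$$\exp(-Cn^\beta)\le E_n\le\exp(-cn^\beta).$$

*DBD attains the upper bound nonadaptively in time polynomial in $n$. Every linear method has worst-case error at least $\exp(-Cn^{1/(K\alpha)})$.*

### 4.4. Comparison to Related Studies

Let $\|W\|_{\mathrm s}$ be the average nuclear norm of the $K$ unfoldings of $W$. In the basis (1), STD minimizes

$$\tfrac12\|y-f\|_S^2+\lambda\|W\|_{\mathrm s}+\mu\|W\|_F^2.\tag{4}$$

**Proposition 8.** *For every design with $n\le cM^K$ points, there is a nonzero real $f\in\Theta(M,1)$ with the following property. On noiseless data, and for all $\lambda,\mu\ge0$ not both zero, every minimizer of (4) satisfies*

$$\|\hat f\|_2\le C(n/M^K)^{1/K}\|f\|_2.$$

This failure occurs even on designs where DBD is exact.

| Result | Observations | Assumption besides rank | Guarantee |
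|---|---|---|---|
| Imaizumi & Hayashi (2017) | not determined for completion | smoothness and RSC | conditional error bound |
| Xia & Yuan (2019), $K=3$ | $\tilde O(I^{3/2})$ | incoherence, conditioning | exact recovery |
| Kelner et al. (2023), $K=2$ | $I^{1+o(1)}$ | none | 99% of rows and columns |
| Forbes & Shpilka (2012) | $O(M)$ | polynomial model | noiseless recovery |
| Theorems 2 and 4 | $CM\le n\le cM^K$ | model (1) | full recovery, optimal order of $\log A$ |

*Table 1. Polynomial-time guarantees for fixed rank and order.*

## 5. Discussion

Smoothness can replace incoherence, at the cost of the amplification $\exp(\Theta(R))$. This cost is independent of the tensor size at a fixed sampling rate, and exponential in $M$ at the degrees of freedom. It is a worst-case quantity, and typical tensors may behave much better. We have not optimized constants or run experiments.

Two gaps remain. The exponent of DBD is optimal only up to a polynomial factor in $r$. For random designs, Theorem 6 gives polynomial time only at high sampling rates, although Theorem 5 gives stability down to the degrees of freedom.

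---

# Supplementary Material

We use the normalized Dirichlet kernel $d_a(t)=(2a+1)^{-1}\sum_{|m|\le a}e^{2\pi imt}$. It is real, $d_a(0)=1$, and

$$|d_a(t)|\le\min\{1,(4a|t|)^{-1}\}.\tag{5}$$

If $2a<I$, the mean of $d_a^2$ over the $I$-point grid is $1/(2a+1)$.

## A. Proof of Lemma 1

Put $a=I/L$ and $\mathbf 1=(1,\dots,1)$, and extend $W$ by zero. For $\nu\in\{0,\dots,a-1\}^K$, define

$$F_\nu(z)=\sum_{d\in\{0,\dots,D\}^K}W_{\nu+ad-M\mathbf 1}\,z^d.$$

Each coefficient of $W$ occurs exactly once. Each $F_\nu$ comes from a subtensor of $W$, so it has Tucker rank at most $r$.

For $x=(j+Lt)/I$ with $j\in\{0,\dots,L-1\}^K$ and $t\in\mathbb Z_a^K$,

$$e^{2\pi iM\mathbf 1\cdot x}f(x)=\sum_\nu e^{2\pi i\nu\cdot t/a}\,e^{2\pi i\nu\cdot j/I}\,F_\nu(\omega^j).$$

For fixed $j$, this is a discrete Fourier transform in $t$, up to factors of modulus one. Parseval's identity, applied to the signal and to the noise, proves the lemma. ∎

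## B. Proofs of Proposition 3 and Theorem 2

The first lemma is our substitute for incoherence.

**Lemma 9.** *Let $F\ne0$ have degree at most $D<L$ in each variable, and let $\|F\|_\infty$ be its maximum modulus on $|z_1|=\dots=|z_K|=1$. Let $J_k\subset\mathbb Z_L$ satisfy $|J_k|<L-D$. At least $\prod_k(L-D-|J_k|)$ points $j\in\prod_k(\mathbb Z_L\setminus J_k)$ satisfy*

$$|F(\omega^j)|\ge2^{-KL}\|F\|_\infty.$$

*Proof.* Consider Lagrange interpolation in one variable at any $D+1$ of the $L$-th roots of unity. The product of the distances from one root to all the others is $L$. Hence each Lagrange denominator has modulus at least $L\,2^{-(L-1-D)}$. Each numerator is at most $2^D$ on the unit circle. The sum of the moduli of the Lagrange polynomials is therefore at most $2^{L-1}$.

It follows that a nonzero univariate polynomial of degree at most $D$ falls below $2^{-L}$ times its maximum at no more than $D$ of these roots. Start at a maximizer of $|F|$ and replace its coordinates by roots of unity one at a time. At step $k$, at least $L-D-|J_k|$ allowed choices lose a factor of at most $2^L$. ∎

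**Lemma 10.** *Let $\gamma,\eta\in(0,1)$. Draw at least*

$$C\gamma^{-1}\big((rN+r^K)\log(2/\gamma)+\log(2/\eta)\big)$$

*independent points from a probability measure on $\{1,\dots,N\}^K$. With probability at least $1-\eta$, they meet every set $\{j:|Z_j|\ge t\}$ of measure at least $\gamma$, where $t>0$ and $Z$ has Tucker rank at most $r$.*

*Proof.* Rescale so that $t=1$. Each $|Z_j|^2-1$ is a polynomial of degree $\Delta=2K+2$ in the $v=2(KrN+r^K)$ real parameters of the core and factors.

By Warren's theorem, $m\ge v$ such polynomials have at most $(8e\Delta m/v)^v$ sign patterns (Warren, 1968; Goldberg & Jerrum, 1995). The family of sets thus has VC dimension at most $Cv$.

The ε-net theorem states that $O(\gamma^{-1}(V\log(2/\gamma)+\log(2/\eta)))$ independent points meet, with probability at least $1-\eta$, all sets of measure at least $\gamma$ in a family of VC dimension $V$ (Haussler & Welzl, 1987; Blumer et al., 1989). This proves the claim. ∎

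**Proof of Proposition 3.** Here $D\le(1-\varepsilon)L$. Apply Lemma 10 to the uniform measure on $\prod_k(\mathbb Z_L\setminus J_k)$, with $\gamma=(\varepsilon/2)^K$ and $\eta=1/2$. Fix a successful draw and remove repetitions to obtain $S_0$. By Lemma 9, every $F_\nu$ satisfies

$$\|F_\nu\|\le\|F_\nu\|_\infty\le2^{KL}\max_{j\in S_0}|F_\nu(\omega^j)|\le2^{KL}L^{K/2}\|F_\nu\|_{S_0}.$$

Sum the squares using Lemma 1. ∎

**Proof of Theorem 2.** Note that

$$R=M\big[(rM/n)^{1/(K-1)}+(r^K/n)^{1/K}\big].$$

By choosing the constants in the hypothesis, we may make $R/M$ as small and $R/r$ as large as needed.

*Upper bound.* Take $L=\lceil C_1R\rceil\le4M$ and $I=L\lceil4M/L\rceil\le8M$. Proposition 3 with $\varepsilon=1/2$ gives $\kappa\le4^{KL}$ from at most

$$C(rL+r^K)(8M/L)^K=8^KC\,n\Big(\frac{r}{\delta L^{K-1}}+\frac{r^K}{\delta L^K}\Big)$$

points. This is at most $n$ when $C_1$ is large.

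*Lower bound.* Fix $S$ with $|S|\le n$. We construct a function that vanishes at the nearby observations and is exponentially small at the others.

For a small constant $c_1$, put $D=\lfloor c_1R\rfloor$ and $a=\lfloor M/(2D)\rfloor$. We may assume that $D$ exceeds any prescribed constant, that $D\ge r$, and that $a\ge M/(4D)\ge1$.

The function $\psi(x)=\prod_k(1+a|x_k|)^{-2}$ has integral at most $(2/a)^K$. Hence some $z\in\mathbb T^K$ satisfies

$$\sum_{x\in S}\psi(x-z)\le|S|\,(2/a)^K.\tag{6}$$

Call $x\in S$ *near* if $|x_k-z_k|\le2/a$ for all $k$. By (6), the number of near points is at most

$$n(18/a)^K\le\delta(72D)^K<\max\{rD,r^K\}.$$

The last inequality holds for small $c_1$, because $D$ is at most $2c_1$ times one of the two terms of $R$.

Let $P$ be the space of real univariate trigonometric polynomials of degree at most $D$, and let $V\subset P$ have dimension $r$. The spaces $P\otimes V\otimes1\otimes\cdots\otimes1$ and $V^{\otimes K}$ lie in $\Theta(D,r)$. Their dimensions are $r(2D+1)$ and $r^K$. One of them therefore contains $\tilde q\ne0$ such that $q(x)=\tilde q(ax)$ vanishes at all near points.

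Since $q$ has period $1/a$ in each variable, we can normalize it so that $q(x^0)=1=\|q\|_\infty$ at a point with $|x_k^0-z_k|\le1/(2a)$ for all $k$. Define

$$f(x)=q(x)\prod_kd_a(x_k-x_k^0)^D.$$

Its degree is at most $2aD\le M$, so $f\in\Theta(M,r)$. Since $f(x^0)=1$, Cauchy–Schwarz gives $\|f\|_2^2\ge(2M+1)^{-K}$.

At a point of $S$ that is not near, some coordinate has $|x_k-x_k^0|>1/a$. By (5),

$$|f(x)|^2\le16^{1-D}\prod_kd_a(x_k-x_k^0)^2\le16^{1-D}\,9^K\,\psi(x-z).$$

Now (6) gives $\|f\|_S^2\le16^{1-D}(18/a)^K$. Therefore

$$\kappa(S;M,r)^2\ge16^{D-1}(216D)^{-K}\ge4^D.\qquad∎$$

## C. Proof of Theorem 4

The nonvanishing of folded Wronskians is classical; see Guruswami and Kopparty (2016). We need a quantitative form that holds on an entire circle.

**Lemma 11.** *Let $U,V$ be $s$-dimensional spaces of polynomials of degree less than $L$, with $1\le s\le\bar r<L$. There is $\rho\in\mathcal R(\bar r)$ such that, for all $y\in U\cup V$ and $|\zeta|=\rho$,*

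$$\|y\|\le e^{C\bar rL}\max_{0\le l<s}|y(\omega^l\zeta)|.$$

*Proof.* Choose a basis $u_1,\dots,u_s$ of $U$ with distinct degrees. Put $H_0=1$ and

$$H_j(z)=\det\big(u_i(\omega^lz)\big)_{0\le l<j,\ 1\le i\le j}.$$

The coefficient of $z^{\deg u_1+\dots+\deg u_j}$ is a nonzero multiple of the Vandermonde determinant of the distinct numbers $\omega^{\deg u_i}$. Thus $H_j\ne0$ and $\deg H_j<jL$. Define the analogous polynomials for $V$. Together they have at most $2\bar r^2L$ nonzero roots, counted with multiplicity.

*Choice of radius.* Let $\operatorname{osc}(H)$ be the ratio of the maximum to the minimum of $|H|$ on $|z|=\rho$. It is submultiplicative, and $\operatorname{osc}(z)=1$. For $z_0\ne0$,

$$\log\operatorname{osc}(z-z_0)=\varphi(\log\rho-\log|z_0|),\qquad\varphi(t)=\log\coth(|t|/2).$$

The function $\varphi$ decreases in $|t|$, and $\int_{\mathbb R}\varphi=\pi^2/2<5$.

The values $\log\rho$ have spacing $h=1/(8\bar rL)$. Discard those at distance less than $h$ from $\log|z_0|$ for some root $z_0$. Each root removes at most two values, so at least $4\bar r^2L$ remain. For each root, the sum of $\varphi$ over the remaining values is at most $5/h$.

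By averaging, some radius has total contribution at most $5/(2h)=20\bar rL$. Fix this radius. The functions $\psi_j=H_j/H_{j-1}$ are finite and nonzero on its circle, and $o_j=\operatorname{osc}(\psi_j)\ge1$ satisfies

$$\prod_{j\le s}o_j\le e^{40\bar rL}.\tag{7}$$

The same holds for $V$, so it suffices to treat $U$.

*Propagation.* On this circle, define $y_0=y$ and

$$y_j(z)=y_{j-1}(\omega z)-\frac{\psi_j(\omega z)}{\psi_j(z)}\,y_{j-1}(z).\tag{8}$$

We claim that $y_j$ is the folded Wronskian of $u_1,\dots,u_j,y$ divided by $H_j$. Both expressions have the form $y(\omega^jz)+\sum_{l<j}a_l(z)y(\omega^lz)$. By induction, both vanish for $y=u_1,\dots,u_j$; for $y=u_j$, use $y_{j-1}=\psi_j$. Since $H_j(z)\ne0$, these conditions determine the $a_l(z)$. This proves the claim. In particular, $y_s=0$ for $y\in U$.

Suppose that $y\in U$ and $|y(\omega^l\zeta)|\le1$ for $l<s$. Repeated use of (8) gives $|y_j(\zeta)|\le2^j\prod_{i\le j}o_i$ for $j<s$.

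Let $m_j=\max_{0\le l<L}|y_j(\omega^l\zeta)|$. From $z$ to $\omega z$, the ratio $y_{j-1}/\psi_j$ changes by $y_j(z)/\psi_j(\omega z)$. Summing these changes gives

$$m_{j-1}\le o_j\big(|y_{j-1}(\zeta)|+Lm_j\big).$$

Since $m_s=0$, this recursion and (7) yield $m_0\le s(2L)^s\prod_jo_j^2\le e^{C\bar rL}$. Finally, Parseval's identity gives $\|y\|\le\rho^{-L}m_0\le e^{\bar rL}m_0$. ∎

Write $\mathcal TG=(g_b)_{b\in\mathcal B}$, and let $\eta=\|\hat g-\mathcal TG\|$ be the input error.

**Lemma 12.** *If $G$ has rank at most $\bar r\le2r$, the candidate list for $\bar r$ contains a polynomial within $e^{C\bar r^2L}\eta$ of $G$.*

*Proof.* Choose $\Lambda=e^{C\bar rL}$ larger than $16$, $L$, $e^{2\bar rL}$ and the constant in Lemma 11.

*Step 1: separate the signal from the noise.* Let $\sigma_1\ge\dots\ge\sigma_{\bar r}\ge0$ be the singular values of $G$. Let $G_s$ be its rank-$s$ truncation, and put $t_s=\|G-G_s\|$. Choose the largest $s\ge1$ with $\sigma_s>\Lambda^8(\eta+t_s)$, and take $s=0$ if there is none.

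For every $l>s$,

$$\eta+t_{l-1}\le\eta+t_l+\sigma_l\le\Lambda^9(\eta+t_l).$$

Since $t_{\bar r}=0$,

$$\eta+t_s\le\Lambda^{9\bar r}\eta.\tag{9}$$

If $s=0$, the zero candidate suffices.

Otherwise write $G_s=\sum_{l\le s}\sigma_lu_l(x)v_l(y)$ with orthonormal factors. Choose $\rho$ by Lemma 11 for their two spans. Put $\tau=\Lambda(\eta+t_s)$. On the band,

$$|\hat A_{ij}-G_s(x_i,x_j)|\le\sqrt L\,\eta+Lt_s\le\tau,\qquad\text{and}\qquad\sigma_s>\Lambda^7\tau.$$

*Step 2: estimate the recurrence.* Let $\mathbf u_i$ be the row $(u_l(x_i))_{l\le s}$, and let $U_i$ have rows $\mathbf u_i,\dots,\mathbf u_{i+s-1}$. Define $\mathbf v_i$ and $V_i$ similarly, and let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_s)$. Each row has norm at most $\sqrt L$. Together with Lemma 11, this bounds the operator norms of $U_i$, $V_i$ and their inverses by $\Lambda$.

The exact versions of $\hat B_i$, $\hat c_i$ and $\hat b_i$ are

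$$B_i=U_i\Sigma V_i^T,\qquad c_i=\mathbf u_{i+s}U_i^{-1},\qquad b_i=c_iB_i.$$

We have $\|c_i\|\le\Lambda^2$, and both $\|\hat B_i-B_i\|$ and $\|\hat b_i-b_i\|$ are at most $\Lambda\tau$. Thus

$$\|B_i^{-1}(\hat B_i-B_i)\|\le\Lambda^3\tau/\sigma_s\le1/2.$$

So $\hat B_i$ is invertible, and $\|\hat B_i^{-1}B_i\|\le2$.

Put $\Delta_i=\hat c_i-c_i$. The identity

$$\Delta_i\hat B_i=(\hat b_i-b_i)-c_i(\hat B_i-B_i)$$

gives $\|\Delta_iB_i\|\le4\Lambda^3\tau$. Consequently,

$$\|\Delta_iU_i\Sigma\|\le4\Lambda^4\tau,\qquad\|\Delta_iU_i\|\le4\Lambda^4\tau/\sigma_s.\tag{10}$$

*Step 3: propagate the error.* Fix a column $j$, and define $e_i$ by

$$(\tilde A_{ij},\dots,\tilde A_{i+s-1,j})^T=U_i(\Sigma\mathbf v_j^T+e_i).$$

Initially, $\|e_j\|\le\Lambda^2\tau$. The exact recurrence sends $U_iw$ to $U_{i+1}w$ for every $w$, so it leaves $e_i$ unchanged. The recurrence (3) adds $\Delta_iU_iw$ to the last coordinate. By (10),

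$$\|e_{i+1}\|\le\Big(1+\frac{4\Lambda^5\tau}{\sigma_s}\Big)\|e_i\|+4\Lambda^6\tau\le\Big(1+\frac1L\Big)\|e_i\|+4\Lambda^6\tau.$$

There are fewer than $L$ steps, so $\|e_i\|\le\Lambda^8\tau$ throughout. Every computed entry therefore has error at most $\Lambda^9\tau$.

By Parseval's identity, the candidate is within $\rho^{-2L}\Lambda^9\tau\le\Lambda^{10}\tau$ of $G_s$. By (9), its distance from $G$ is at most $\Lambda^{9\bar r+12}\eta$. ∎

**Proof of Theorem 4.** First apply Lemma 12 with $\bar r=2r$ and zero input. All blocks are singular, so zero is the only candidate. Hence every $H$ of rank at most $2r$ within the degree bounds satisfies

$$\|H\|\le e^{Cr^2L}\|\mathcal TH\|.\tag{11}$$

Next apply Lemma 12 with $\bar r=r$ to the actual input. Deleting coefficients does not increase the error, and rank truncation at most doubles it. Some processed candidate $G^\circ$ is thus within $e^{Cr^2L}\eta$ of $G$. The selected candidate satisfies

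$$\|\mathcal T(\hat G-G)\|\le\|\mathcal T(G^\circ-G)\|+2\eta.$$

Since $\|\mathcal T\|\le\sqrt{(4r+1)L}\le L$, inequality (11) gives $\|\hat G-G\|\le e^{Cr^2L}\eta$.

In round $k$ of the $K$-variable procedure, each $G$ has degrees at most $D$ and $(K-k)D$, whose sum is less than $L$. Its rank is at most $r$, because its dependence on $z_k$ lies in the $k$-th factor space of $F_\nu$. The inputs of the calls in this round partition the coefficients estimated in the previous round. Each round therefore multiplies the total Euclidean error by at most $e^{Cr^2L}$.

The initial error is $(4r+1)^{(K-1)/2}\|\xi_\nu\|_{S_0}$, and there are $K-1$ rounds. Summing squares over $\nu$ with Lemma 1 proves the bound. There are at most $KI^K$ calls, each of cost polynomial in $L$. ∎

## D. Proof of Theorem 5

Put $a=\lfloor\varepsilon I/8\rfloor$. Let $Z\in\Theta(M+a,r)$, extended periodically to $\mathbb Z^K$, have largest entry modulus $1$, attained at $j^0$.

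*Many entries near $j^0$ are not too small.* For an integer $L\ge24/\varepsilon$, put $\ell=\lfloor\varepsilon L/4\rfloor$ and

$$w(t)=\Big(\frac{\sin(\pi t/L)}{\pi t/L}\Big)^{\ell},\qquad Z^\circ(j)=\sum_{t\equiv j\ (\mathrm{mod}\ L)}Z(j^0+t)\prod_kw(t_k).$$

The Fourier transform of $w$ is supported in $[-\varepsilon/8,\varepsilon/8]$. The frequencies $m_k/I$ of $Z$ have modulus at most $1/2-3\varepsilon/8$. By Poisson summation, $Z^\circ(j)$ is a combination of the characters $\omega^{d\cdot j}$ with $|d_k|\le(1/2-\varepsilon/4)L$.

Also $|Z^\circ(0)|=1$, since $w$ vanishes at nonzero multiples of $L$. Multiply by a monomial and apply Lemma 9. At least $(\varepsilon L/2)^K$ residues $j$ then satisfy $|Z^\circ(j)|\ge2^{-KL}$.

The identity $\sum_{m\in\mathbb Z}\sin^2(\pi(t+m))/(\pi(t+m))^2=1$ shows that the absolute weights in each residue class sum to at most $1$. It also shows that the terms with $\|t\|_\infty>HL$ contribute at most

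$$K(\pi H)^{2-\ell}\le2^{-KL-1}$$

for a large integer $H=H(K,\varepsilon)$. Here we used $\ell-2\ge\varepsilon L/8$.

Each of the residues above therefore contains some $t$ with $\|t\|_\infty\le HL$ and $|Z(j^0+t)|\ge2^{-KL-1}$. In the cube of side $N=2HL+1$ centered at $j^0$, such entries have proportion at least $\gamma=(\varepsilon/(6H))^K$.

*The sample meets these entries.* Take $L=\lceil C_1R'\rceil$ with $C_1$ large. The assumed lower bound on $n$ ensures $N\le I$. The expected number of draws in a cube of side $N$ is

$$pN^K\ge(C_1/3)(rN+r^K+\log I).$$

By Chernoff's inequality, at least half this number fall in the cube, except with probability $e^{-pN^K/8}$. Given their number, they are independent and uniform there. Thus the conclusion of Lemma 10 holds in this cube except with probability $I^{-K-1}$.

A union bound over the $I^K$ cubes shows that, with probability at least $1-1/I$,

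$$\max_j|Z(j)|\le2^{KL+1}\|\mathfrak X(Z)\|\quad\text{for all }Z\in\Theta(M+a,r).\tag{12}$$

*Passage to the Frobenius norm.* For $X\in\Theta(M,r)$ and any grid index $j^0$, apply (12) to

$$Z(j)=X(j)\prod_kd_a\big((j_k-j_k^0)/I\big).$$

The left side is at least $|X(j^0)|$. Squaring and summing over $j^0$ gives

$$\|X\|_F^2\le4^{KL+1}\Big(\frac{I}{2a+1}\Big)^K\|\mathfrak X(X)\|^2.$$

Since $2a+1\ge\varepsilon I/8$, the theorem follows. ∎

## E. Proof of Theorem 6

We estimate the residual locally and then truncate its rank. The truncation step is as in tensor iterative hard thresholding (Rauhut et al., 2017).

Put $b=\lfloor\varepsilon I/8\rfloor$, $\theta=c/\kappa$ and $\ell=\lceil\log_4(1/\theta)\rceil$. The window $w=(d_{\lfloor b/\ell\rfloor})^\ell$ has degree at most $b$, and satisfies $w(0)=1$ and $|w|\le1$. By (5), $|w|\le\theta$ at all but $N\le C\log\kappa$ grid points. This also holds when $b<\ell$, because then $I\le C\ell$.

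Start with $X_0=0$. Given $X_t\in\Theta(M,r)$, we have observations of $Z=X-X_t\in\Theta(M,2r)$ with noise $\xi$. For each grid point $z$, set

$$Z_z(x)=Z(x)\prod_kd_b(x_k-z_k),\qquad H_z(x)=Z_z(x)\prod_kw(x_k-z_k).$$

Multiplying the data by both windows gives observations of $H_z$ with windowed noise $\xi_z$.

Consider multiplication by $w(\cdot-z_k)$ on univariate trigonometric polynomials of degree at most $M+b$, with the grid norm. It is a contraction. Its norm is at most $\theta$ on the subspace vanishing at the $N$ exceptional points. Hence at most $N$ of its singular values exceed $\theta$. Let $E_k$ be the span of the corresponding left singular vectors. The projection of $H_z$ onto $\bigotimes_kE_k$ has Tucker rank at most $2r$ and lies within $K\theta\|Z_z\|_F$ of $H_z$.

Round the cores and orthonormal factors to a mesh of size $\theta/(C_rN)$. This gives a list of $\exp(C_r\log^2\kappa)$ tensors of Tucker rank at most $2r$. It approximates every unit tensor of that rank in $\bigotimes_kE_k$ within $\theta$. Some multiple of a listed tensor is thus within $(K+1)\theta\|Z_z\|_F$ of $H_z$.

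Let $\hat H_z$ be the least-squares fit to the windowed data among all multiples of listed tensors. The hypothesis applies to $\hat H_z-H_z$, and $\mathfrak X$ is a contraction. Since $H_z(z)=Z(z)$,

$$|\hat H_z(z)-Z(z)|\le\|\hat H_z-H_z\|_F\le\kappa\big((K+1)\theta\|Z_z\|_F+2\|\xi_z\|\big).$$

Put $\hat Z(z)=\hat H_z(z)$. The grid sum of $d_b^2$ is $I/(2b+1)\le C$. Summing squares over $z$ therefore gives

$$\|\hat Z-Z\|_F\le C\kappa\theta\|Z\|_F+C\kappa\|\xi\|.$$

Define $X_{t+1}$ by projecting $X_t+\hat Z$ onto degree $M$ and truncating its higher-order SVD to rank $r$. The truncation error is at most $\sqrt K$ times that of the best rank-$r$ approximation (De Lathauwer et al., 2000). For small $c$,

$$\|X_{t+1}-X\|_F\le(1+\sqrt K)\|\hat Z-Z\|_F\le\tfrac12\|X_t-X\|_F+C\kappa\|\xi\|.$$

Iterating proves the theorem. ∎

## F. Proof of Theorem 7

*Upper bound.* The degree-$M$ Fourier truncation of $f\in\mathcal G_\alpha(r)$ lies in $\Theta(M,r)$. It is uniformly within $\exp(-M^{1/\alpha})$ of $f$. Treat the difference as noise.

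Take $L=\lfloor c_1M^{1/\alpha}\rfloor$, and let $I$ be the least multiple of $L$ exceeding $2KM$. For small $c_1$ and large $M$, Theorem 4 has amplification at most $\exp(M^{1/\alpha}/2)$. Hence

$$\|\hat f-f\|_\infty\le2(2M+1)^{K/2}\exp(-M^{1/\alpha}/2).$$

The number of observations is at most $CM^K/L^{K-1}\le C(M^{1/\alpha})^{1/\beta}$. Choose $M^{1/\alpha}$ to be a small multiple of $n^\beta$.

*Lower bound.* Let $S$ be the points queried when all answers are zero. It suffices to find a rank-one $f$ that vanishes on $S$, with $\|f\|_\infty\ge1$ and $\|f\|_{(\alpha)}\le\exp(Cn^\beta)$. The method then cannot distinguish the two functions $\pm f/\|f\|_{(\alpha)}$.

For $\alpha=1$, take a trigonometric polynomial in $x_1$ of degree at most $n$ that vanishes on $S$ and has supremum norm $1$. Its weighted norm is at most $(2n+1)e^n$.

For $\alpha>1$, put $D=\lceil C_1n^\beta\rceil$. We use the standard infinite convolution construction (Hörmander, 1983, §1.3). Let $w$ be the convolution on $\mathbb T$ of the uniform densities on centered intervals of lengths

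$$b_j=3\max(j,D)^{-\alpha},\qquad j\ge1.$$

Its support has length at most $C_\alpha D^{1-\alpha}$, where $C_\alpha=3\alpha/(\alpha-1)$. Put $a=\lfloor D^{\alpha-1}/C_\alpha\rfloor$. Translate a maximizer of $w$ to $0$. Then $w(0)\ge1$, and $w$ is supported in $|t|\le1/a$.

The $m$-th Fourier coefficient of $w$ has modulus at most $\prod_j\min\{1,(\pi b_j|m|)^{-1}\}$. For $|m|\ge D^\alpha$, the first $\lfloor|m|^{1/\alpha}\rfloor$ factors are at most $1/(3\pi)<e^{-2}$. Consequently,

$$\|w\|_{(\alpha)}\le(2D^\alpha+1)e^D+C\le e^{CD}.$$

By averaging, some cube $\max_k|x_k-z_k|\le2/a$ contains at most $n(4/a)^K$ observations. This is at most $D$ when $C_1$ is large. As in Section B, choose $q(x)=\tilde q(ax_1)$, with $\deg\tilde q\le D$, that vanishes at these observations. Normalize it so that $q(x^0)=1=\|q\|_\infty$ and $\max_k|x_k^0-z_k|\le1/(2a)$.

The function $f(x)=q(x)\prod_kw(x_k-x_k^0)$ has rank one, vanishes on $S$, and satisfies $f(x^0)\ge1$. The norm $\|\cdot\|_{(\alpha)}$ is submultiplicative, and $aD\le D^\alpha$. Thus $\|f\|_{(\alpha)}\le e^{CD}$, as required.

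*Linear methods.* The normalized Fourier characters have rank one. A linear method therefore has the same worst-case error on $\mathcal G_\alpha(r)$ as on the whole unit ball of $\|\cdot\|_{(\alpha)}$. Some nonzero $q$ of degree at most $D=\lceil n^{1/K}\rceil$ in each variable vanishes on $S$. It satisfies

$$\|q\|_{(\alpha)}\le(2D+1)^K\exp(D^{1/\alpha})\,\|q\|_\infty,$$

which proves the last claim. ∎

## G. Proof of Proposition 8

Put $D=\lceil n^{1/K}\rceil$ and $m=\lfloor M/4\rfloor\ge D$. Choose a nonzero real $q$ of degree at most $D$ in each variable that vanishes on $S$. The penalties are translation invariant, so we may assume $q(0)=1=\|q\|_\infty$. Define

$$f(x)=\prod_kd_m(x_k)^2,\qquad g=(1-q)f.$$

Then $g$ has degree at most $M$ and agrees with $f$ on $S$. We show that its penalty is small.

An unfolding of the coefficient tensor is the Fourier matrix of an integral operator. So $\|\cdot\|_{\mathrm s}$ extends to functions as an average of trace norms. It dominates the $L_2$ norm and equals it on products of univariate functions.

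Partition $\mathbb T^K$ into cubes of side $1/(2D+1)$, with $Q_0$ centered at zero. On each cube $Q$, expand $q$ in its Taylor series about the center. By Bernstein's inequality, derivatives of total order $j$ are at most $(2\pi D)^j$. Each Taylor monomial times $f1_Q$ is a product of univariate functions. On $Q_0$, the constant term of $1-q$ vanishes. Summing the series gives

$$\|g\|_{\mathrm s}\le CD\max_k\big\||x_k|f\big\|_2+C\sum_{Q\ne Q_0}\|f1_Q\|_2.$$

In one variable, $\|d_m^2\|_2\ge(4m+1)^{-1/2}$, while (5) gives $\||t|d_m^2\|_2\le Cm^{-3/2}$. On the $l$-th interval from the center, (5) bounds the $L_2$ norm of $d_m^2$ by $CD^{3/2}m^{-2}l^{-2}$. Taking products over the coordinates yields

$$\|g\|_2\le\|g\|_{\mathrm s}\le C(D/M)\|f\|_2.$$

If $\|\hat f\|_2>\|g\|_{\mathrm s}$, both penalties of $\hat f$ strictly exceed those of $g$, and $g$ has zero loss. Such an $\hat f$ cannot minimize (4). ∎
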